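# A Fast Approximation Scheme with Logarithmic Additive Error for Bin Packing with Rejection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *bin packing with rejection*, each of $n$ items must be packed into a unit bin or rejected at a given cost, and the number of bins plus the total rejection cost is to be minimized. We show that a fractional solution can be reduced to one for classical bin packing at a loss of half a bin. From this we obtain a randomized scheme with cost $(1+\epsilon)OPT+O(\log(1/\epsilon))$ and expected time $O(n\log(1/\epsilon))+\epsilon^{-O(1)}$, counting arithmetic operations at unit cost. A suitable $\epsilon$ gives cost $OPT+O(\log OPT)$, which improves the bound $OPT+O(\log^2 OPT)$ of Rothvoss. For small $\epsilon$ and large $n$, the term $n\log(1/\epsilon)$ is optimal among comparison-based algorithms. Finally, we obtain cost $OPT+O(\log OPT)$ in expected polynomial time for variable-sized bins with arbitrary costs in $[0,1]$, even if each item offers a list of sizes with different penalties.

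## 1 Introduction

Bin packing asks for the least number of unit bins that hold a given list of items. Fernandez de la Vega and Lueker [10] gave an asymptotic polynomial time approximation scheme (APTAS) for it. Karmarkar and Karp [16] achieved additive error $O(\log^2 OPT)$, and Hoberg and Rothvoss [12] reduced this to $O(\log OPT)$. Constant additive error has recently been shown to be NP-hard [18], and so has error $o(\log^* OPT)$ [4]. The additive integrality gap of the standard linear program can be $\Omega(\sqrt{\log n/\log\log n})$ [20].

In bin packing with rejection, the input is a list $L$ of $n$ items, where item $i$ has a size $s_i\in(0,1]$ and a rejection cost $r_i\ge0$. A solution rejects some items and packs the others. It pays one for each bin and $r_i$ for each rejected item $i$. The problem was introduced by Dósa and He [5], and Epstein [7] found the first APTAS. Bein, Correa and Han [1] gave a faster one, with cost $(1+\epsilon)OPT+O(\epsilon^{-2})$ and time $n^{O(\epsilon^{-2})}$, and extended it to variable-sized bins whose costs equal their capacities. Epstein and Levin [8] made the time polynomial in $n$ and $1/\epsilon$, with an additive term exponential in $1/\epsilon$. The best guarantee we know of is $OPT+O(\log^2OPT)$, obtained in randomized polynomial time by Rothvoss [21].

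Without rejection, Jansen and Kraft [15] reach $(1+\epsilon)OPT+O(\log^2(1/\epsilon))$ in time $O(n\log(1/\epsilon))+\epsilon^{-O(1)}$. For variable-sized bins with arbitrary costs, again without rejection, there is an asymptotic fully polynomial scheme [9], and additive error $O(\log^2 n)$ is announced in [21]. Correa and Epstein [3] generalize rejection to *controllable item sizes* and give an APTAS that uses slightly enlarged bins.

Running times in this paper count arithmetic operations and comparisons at unit cost. Inside $O(\cdot)$, we read $\log x$ as $\log_2(2+x)$. We may assume that $n\ge2$ and that $1/\epsilon\ge2$ is a power of two. A quantity is called *small* if it is bounded by a fixed polynomial in $\epsilon^{-1}\log n$. Since $(\epsilon^{-1}\log n)^c\le\epsilon^{-2c}+\log^{2c}n$, a small quantity is $O(n)+\epsilon^{-O(1)}$.

**Our contribution.** We give a randomized scheme with cost $(1+\epsilon)OPT+O(\log(1/\epsilon))$ and expected time $O(n\log(1/\epsilon))+\epsilon^{-O(1)}$. It also yields cost $OPT+O(\log OPT)$ (Theorem 1). This improves both the time and the additive term of [1], and it removes a logarithmic factor from the error of [21].

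The logarithmic bound for packing itself is that of [12], which we use as a subroutine and do not improve. What we show is that rejection adds almost nothing to it: the worst-case additive integrality gaps with and without rejection differ by at most $1/2$ (Corollary 1). We also prove that $\Omega(n\log(1/\epsilon))$ comparisons are necessary when $\epsilon$ is small and $n$ is large (Proposition 1). Theorems 2 and 3 carry the error $O(\log OPT)$ over to variable-sized bins with arbitrary costs in $[0,1]$ and to controllable item sizes, without enlarging the bins.

The approach has three parts. i) We round the input to a small number of item types and solve a linear program. ii) We fix all rejections at once, in such a way that for every $u$ the number of accepted items of size at least $u$ exceeds its fractional value by less than one. iii) We give the accepted items to a classical bin packing algorithm. Counting items above each size threshold is also the viewpoint of [6, 21]. In [21], however, rejections and bins are rounded together, whereas step ii) separates the two tasks.

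## 2 A fast scheme for bin packing with rejection

We begin with the reduction to classical bin packing. Write $p(L)$ for the total rejection cost of a list $L$. Suppose $L$ is divided into types $t=1,\dots,d$, where type $t$ has $n_t$ items of size $s_t$ and rejection cost $r_t$, and $s_1\ge\dots\ge s_d$. Different types may have equal sizes. With $P$ ranging over the vectors in $\mathbb Z_{\ge0}^d$ that satisfy $\sum_tP_ts_t\le1$, consider the program

$$\min\ \sum_Px_P+\sum_tr_tz_t\quad\text{subject to}\quad\sum_PP_tx_P+z_t\ge n_t\ \ (1\le t\le d),\qquad x,z\ge0.\tag{1}$$

Its value is denoted by $LP(L)$. Fixing $z=0$ gives the Gilmore–Gomory relaxation of bin packing. Its value, denoted by $LP_0(L)$, is at least the total size of $L$.

**Definition 1.** A *pattern* is a finite multiset of positive numbers, its *slots*, with sum at most one. A *fractional packing* $x$ gives nonnegative weights to finitely many patterns, and $|x|$ is the total weight. Each slot inherits the weight of its pattern. Let $N_x(u)$ be the total weight of the slots of size at least $u$, and let $N_A(u)$ be the number of items of size at least $u$ in a list $A$. We say that $x$ *covers* $A$ if $N_x(u)\ge N_A(u)$ for all $u>0$.

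A vector $P$ in (1) is regarded as the pattern with $P_t$ slots of size $s_t$ for each $t$. The next fact is standard.

**Lemma 1.** *Consider finitely many slots $\sigma$ with weights $w_\sigma>0$. Suppose that for every $u>0$ the slots of size at least $u$ have total weight at least $N_A(u)$. Then each slot can be given, at random, either nothing or a copy of one item that fits in it, so that*
$$\sum_\sigma w_\sigma\Pr[\sigma\text{ gets }i]=1\qquad\text{for every }i\in A.$$
*In particular, if $x$ covers $A$, then $LP_0(A)\le|x|$, however $A$ is divided into types.*

*Proof.* Lay out the items on $[0,\infty)$ as consecutive unit intervals, in order of nonincreasing size. Do the same with the slots, giving $\sigma$ length $w_\sigma$. By assumption, the slots that can hold the $k$-th item occupy all of $[0,k]$. So an item overlaps only slots in which it fits. Let $\sigma$ get $i$ with probability equal to their overlap divided by $w_\sigma$.

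For the last claim, fill the slots of each pattern of $x$ in this way, and divide the weight of the pattern among the outcomes according to their probabilities. This gives a feasible solution of (1) with $z=0$ and value $|x|$. $\square$

The reduction uses systematic sampling [17] in order of size. It can also be seen as a case of the rounding of Shmoys and Tardos [22].

**Lemma 2.** *Let $(x,z)$ be feasible for (1). In time polynomial in $d$ and $\log n$, one can find $\theta\in[0,1)$ and a sublist $A$ of $L$, given by its number of items of each type, such that*

- *(a) $x$ together with weight $\theta$ on the pattern $\{1\}$ covers $A$, and*
- *(b) $\theta+p(L-A)\le\sum_tr_tz_t+1/2$.*

*Proof.* Put $a_t=\max\{0,n_t-z_t\}$, $S_0=0$ and $S_t=a_1+\dots+a_t$. For a given $\theta$, accept
$$\alpha_t(\theta)=\lfloor S_t+\theta\rfloor-\lfloor S_{t-1}+\theta\rfloor$$
items of type $t$. This number is $\lfloor a_t\rfloor$ or $\lceil a_t\rceil$, so it lies between $0$ and $n_t$.

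For $u>s_1$ we have $N_A(u)=0$. Otherwise let $t$ be the last type with $s_t\ge u$. By feasibility of $(x,z)$,
$$N_A(u)=\lfloor S_t+\theta\rfloor\le S_t+\theta\le N_x(u)+\theta .$$
Hence (a) holds for every $\theta$.

If $\theta$ is uniform in $[0,1)$, then $\lfloor S_t+\theta\rfloor$ has mean $S_t$, so $\alpha_t(\theta)$ has mean $a_t$. The left side of (b) therefore has mean
$$\frac12+\sum_tr_t(n_t-a_t)\le\frac12+\sum_tr_tz_t.$$
The functions $\alpha_t$ are right-continuous and change only at the points $\lceil S_j\rceil-S_j$, $0\le j\le d$. So the left side of (b) attains its minimum at one of these points, and we try them all. $\square$

**Corollary 1.** *Let $\gamma(n)$ and $\gamma_R(n)$ be the suprema of the additive integrality gaps over lists of at most $n$ items, without and with rejection. Then $\gamma(n)\le\gamma_R(n)\le\gamma(n)+1/2$.*

*Proof.* If all rejection costs equal one, rejecting an item is the same as packing it alone, both integrally and in (1). This gives the first inequality. For the second, apply Lemma 2 to an optimal solution of (1). By Lemma 1, the list $A$ fits in $|x|+\theta+\gamma(n)$ bins. By (b), the total cost is at most $LP(L)+\gamma(n)+1/2$. $\square$

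To pack the accepted items we quote the following result.

**Lemma 3.** [12, Theorem 2] *There is a randomized algorithm that packs any list $A$ into $LP_0(A)+O(\log LP_0(A))$ bins, in expected time polynomial in $|A|$.*

The usual treatment of tiny items makes the dependence on $|A|$ linear.

**Lemma 4.** *Given $A$ and a number $v\ge LP_0(A)$, one can pack $A$ into $v+O(\log v)$ bins in expected time $O(|A|)+(2+v)^{O(1)}$.*

*Proof.* Let $\delta=1/(v+2)$. At most $v(v+2)$ items are larger than $\delta$, and we pack these by Lemma 3. We add the others by Next Fit, passing through the existing bins before opening new ones. If a new bin is opened, then every bin but the last has load above $1-\delta$. In that case there are at most $v/(1-\delta)+1\le v+2$ bins. $\square$

It remains to make the linear program and the number $v$ small.

**Our algorithm.**

1. Cap the rejection costs, remove the negligible items, and round the rest to a list $\tilde L$ with a small number of types.
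2. Solve (1) approximately for $\tilde L$, and fill $\lfloor x_P\rfloor$ bins according to each pattern $P$.
3. Among the remaining items, choose the accepted list $A$ by Lemma 2 and pack it by Lemma 4. Reject the others, and undo the capping.

### 2.1 Rounding the rejection costs and the sizes

Let $K$ be the list obtained from $L$ by replacing each $r_i$ with $\min\{r_i,2s_i,1\}$, and let $R=p(K)$.

**Lemma 5.** *We have $OPT(K)\le OPT(L)$ and $OPT(K)\le R\le2\,OPT(K)$. A solution for $K$ can be turned, in time $O(n)$, into a solution for $L$ that costs at most one more.*

*Proof.* No cost has increased, and rejecting all of $K$ costs $R$. The items in one bin have total capped cost at most two, so $R\le2\,OPT(K)$.

Given a solution for $K$, consider the rejected items whose cost was lowered. Those with capped cost one get a bin each. The others have capped cost $2s_i$, and Next Fit packs them into at most $1+2\sum s_i$ bins. $\square$

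*Remark.* It is explained in [1] that simply calling a multiple knapsack scheme for each number $B$ of bins fails, because the packed profit can be far larger than $OPT$. After capping, this profit is at most $2B$. Thus Lemma 5 and Jansen's $(1-\epsilon)$-approximation [14], which takes time $2^{O(\epsilon^{-1}\log^4(1/\epsilon))}+n^{O(1)}$, give cost $(1+2\epsilon)OPT+1$. We do not use this below.

From now on $r_i$ denotes the capped cost. We form geometric cost classes as in [1], and group the sizes in the manner of [10, 16].

**Removing negligible items.** Set $\tau=\max\{1,\epsilon R\}/n$. Reject every item with $r_i\le\tau$. Put all remaining items with $s_i\le1/n$ into one bin. Together this costs at most $2+\epsilon R$. Let $L_1$ be the list that is left.

**Rounding the costs.** For $i\in L_1$, let $j_i\ge1$ be the least integer with $r_i\le\tau(1+\epsilon)^{j_i}$, and raise $r_i$ to that value. Items with equal $j_i$ form a *class*.

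**Rounding the sizes.** Rank the items of each class $1,2,\dots$ by nonincreasing size. For $h\ge0$, the ranks $2^h,\dots,2^{h+1}-1$ form a *block*. Cut this block into *groups* of $\max\{1,\epsilon2^h\}$ consecutive ranks. The last block and the last group of a class may be incomplete. Raise each size to the largest size in its group.

The resulting list is $\tilde L$, and its types are the groups. A solution for $\tilde L$ is also a solution for $L_1$, of no greater cost.

**Lemma 6.** *The list $\tilde L$ has $d=O(\epsilon^{-2}\log^2n)$ types and satisfies $LP(\tilde L)\le(1+\epsilon)^2OPT(K)$. It can be computed in time $O(n\log(1/\epsilon))$ plus a small term.*

*Proof.* Since $\tau\ge1/n$ and $r_i\le1$, there are $O(\epsilon^{-1}\log n)$ classes. Each has $O(\log n)$ blocks of at most $1/\epsilon$ groups.

Fix a class and $u>0$, and suppose that $k$ of its items have original size at least $u$. A group that starts after rank $k$ has rounded size below $u$. If $k\ge1$, the group containing rank $k$ ends at rank at most $(1+\epsilon)k$. So at most $(1+\epsilon)k$ rounded items of the class have size at least $u$.

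We may therefore apply Lemma 1 within each class, using the original items as slots of weight $1+\epsilon$ for the rounded items. In an optimal solution for $L_1$, replace each item by what it gets as a slot. Each bin becomes a pattern for $\tilde L$. Each rejection either disappears or becomes at most $1+\epsilon$ times as expensive. Let $x$ and $z$ be $1+\epsilon$ times the expected numbers of patterns and rejections. Then $(x,z)$ is feasible for (1), and its value is at most $(1+\epsilon)^2OPT(L_1)\le(1+\epsilon)^2OPT(K)$.

For the time bound, tabulate the numbers $\tau(1+\epsilon)^j$. Find $j_i$ by doubling and then binary search, in $O(\log j_i)$ steps. Before rounding,
$$\epsilon j_i\le1+\epsilon(j_i-1)\le(1+\epsilon)^{j_i-1}<r_i/\tau .$$
Hence $\sum_ij_i\le R/(\epsilon\tau)\le n/\epsilon^2$. By concavity of the logarithm, all searches together take time $O(n\log(1/\epsilon))$.

The classes need not be sorted. Using linear-time selection [2], split off the blocks of a class from last to first. The lengths decrease geometrically, so this takes linear time. Then split each block into its groups by at most $\log_2(1/\epsilon)$ rounds of halving, again by selection. Sorting the $d$ types takes small time. $\square$

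### 2.2 Computing the rejected list and the packed list

We assume that $\tilde L$ is not empty. The next lemma is an instance of the multiplicative weights method [11, 19]. We give the proof because we need its dependence on $n$ and will reuse it in Section 3.

**Lemma 7.** *A feasible solution of (1) for $\tilde L$, with small support and value $(1+O(\epsilon))LP(\tilde L)$, can be found deterministically in small time.*

*Proof.* Let $V=LP(\tilde L)$. A *column* $C$ is either a pattern, with cost $c(C)=1$, or the $t$-th unit vector, with cost $r_t>0$. We maintain column weights $w_C$, initially zero, and type weights $y_t$, initially one. Put
$$U=\epsilon^{-2}\lceil1+\log_2d\rceil,\qquad\ell_t=\sum_Cw_CC_t/n_t.$$
Type $t$ is *active* while $\ell_t<U$. With sums over active types only, let $\Phi=\sum_ty_t$ and $\mathrm{val}(C)=\sum_ty_tC_t/n_t$.

While some type is active, do the following. Find a column $C$ whose ratio $\mathrm{val}(C)/c(C)$ is at least $1-\epsilon$ times the largest ratio. Let $\Delta$ be the minimum of $n_t/C_t$ over active $t$ with $C_t>0$. Multiply each active $y_t$ by $1-\epsilon\Delta C_t/n_t$, and add $\Delta$ to $w_C$. When no type is active, output $w/U$, which is feasible.

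Each iteration raises some active $\ell_t$ by one, so there are at most $dU$ iterations. The unit vectors can be examined directly. Finding the best pattern is a knapsack problem. As all sizes exceed $1/n$, bundles of $1,2,4,\dots$ copies of each type turn it into a 0/1 knapsack problem with $O(d\log n)$ objects. The scheme of Ibarra and Kim [13] solves this within a factor $1-\epsilon$, in time polynomial in the number of objects and $1/\epsilon$. So the total time is small.

It remains to bound the cost. The columns of an optimal solution have total cost $V$ and total value at least $\Phi$. Thus the chosen column satisfies
$$\mathrm{val}(C)\ge(1-\epsilon)\,c(C)\,\Phi/V.\tag{2}$$
An iteration lowers $\Phi$ by at least $\epsilon\Delta\,\mathrm{val}(C)$. By (2), it multiplies $\Phi$ by at most $\exp(-\epsilon(1-\epsilon)\Delta c(C)/V)$. On the other hand, $1-\epsilon a\ge(1-\epsilon)^a$ for $a\in[0,1]$, so an active type has $y_t\ge(1-\epsilon)^U$. The cost $T$ of $w$ just before the last iteration therefore satisfies
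$$(1-\epsilon)^U\le d\exp(-\epsilon(1-\epsilon)T/V).$$
The last iteration adds cost at most $V/(1-\epsilon)$, by (2) and $\Delta\,\mathrm{val}(C)\le\Phi$. Using $-\ln(1-\epsilon)\le\epsilon/(1-\epsilon)$, we find that the output costs at most
$$\frac{\epsilon^2+\epsilon/(1-\epsilon)}{\epsilon(1-\epsilon)}\,V+\frac{\epsilon^2}{1-\epsilon}\,V=(1+O(\epsilon))V.\qquad\square$$

**Filling the integral part.** Let $(x,z)$ be the solution from Lemma 7. For each $P$ in its support, take $\lfloor x_P\rfloor$ bins and give each of them $P_t$ items of type $t$, as long as such items remain. A bin is created only when it receives an item, so this takes time $O(n)$ plus a small term.

**Deciding the remaining items.** Let $L_2$ be the list of items not yet packed, and put $x'_P=x_P-\lfloor x_P\rfloor$. Then $(x',z)$ is feasible for $L_2$. Moreover, $|x'|$ is at most the size of the support, so it is small. Apply Lemma 2 to $L_2$ and $(x',z)$ to get $A$ and $\theta$. By Lemma 1, $LP_0(A)\le v$ for $v=|x'|+\theta$. Pack $A$ by Lemma 4 and reject $L_2-A$.

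### 2.3 Analysis

The preceding lemmas combine to give the main result.

**Theorem 1.** *For every $\epsilon\in(0,1/2]$, a solution of bin packing with rejection of cost at most*
$$(1+\epsilon)OPT+O(\log(1/\epsilon))$$
*can be computed in expected time $O(n\log(1/\epsilon))+\epsilon^{-O(1)}$. A solution of cost at most*
$$OPT+O(\log OPT)$$
*can be computed in expected time $O(n\log OPT)+(2+OPT)^{O(1)}$.*

*Proof.* By Lemmas 4 and 2(b), the solution for $\tilde L$ costs at most
$$\sum_P\lfloor x_P\rfloor+|x'|+\theta+O(\log v)+p(L_2-A)\ \le\ |x|+\sum_tr_tz_t+\frac12+O(\log v).$$
By Lemmas 6 and 7, $|x|+\sum_tr_tz_t\le(1+O(\epsilon))OPT(K)$. In particular $v=O(1+OPT(K))$. The negligible items cost at most $2+2\epsilon\,OPT(K)$, and undoing the capping adds at most one. The total is at most
$$(1+O(\epsilon))\,OPT(K)+O(\log OPT(K)).\tag{3}$$

Step 1 takes time $O(n\log(1/\epsilon))$ plus a small term. Since $v$ is small, steps 2 and 3 take expected time $O(n)$ plus a small term. The expected time is therefore $O(n\log(1/\epsilon))+\epsilon^{-O(1)}$.

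For every $a\ge0$ we have $\ln(2+a)\le\epsilon(2+a)+\ln(1/\epsilon)$. Together with (3) and $OPT(K)\le OPT(L)$, this proves the first claim after $\epsilon$ is divided by a constant.

For the second claim, let $1/\epsilon$ be the least power of two that is at least $2+R$. By Lemma 5, $\epsilon\,OPT(K)\le1$ and $1/\epsilon\le4+4\,OPT(L)$. The claim now follows from (3). $\square$

Randomness enters only through Lemma 3. Substituting the algorithm of [16] gives a deterministic scheme with the same form of running time and with the logarithms in the additive terms squared.

We next show that the dependence on $n$ cannot be improved. Call an algorithm *comparison-based* if it learns about the sizes and costs only through yes/no questions, such as comparisons between arbitrary functions of the input.

**Proposition 1.** *Let $0<\epsilon\le1/100$ and $g\ge0$, and let $n\ge(4g+2)/\epsilon$ be even. Suppose that on every list of $n$ items a randomized comparison-based algorithm returns, with probability at least $1/2$, a feasible solution of cost at most $(1+\epsilon)OPT+g$. Then on some list it asks $\Omega(n\log(1/\epsilon))$ questions in expectation.*

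*Proof.* Let $\nu=n/2$, and let $\pi$ be a uniformly random permutation of $\{1,\dots,\nu\}$. Take *long* items of sizes $1/2+i/(8\nu)$ and *short* items of sizes $1/2-\pi(j)/(8\nu)$, for $1\le i,j\le\nu$. All rejection costs are one. No three items fit in a bin. Long item $i$ fits with short item $j$ exactly when $\pi(j)\ge i$, and $OPT=\nu$.

A solution with $q$ long–short pairs costs at least $\nu+(\nu-q)/2$. If it meets the guarantee, then
$$\nu-q+1\le2\epsilon\nu+2g+1\le3\epsilon\nu.$$
Fix such a solution, with pairs $(i_l,j_l)$ and $i_1>\dots>i_q$. We count the permutations for which it is feasible, choosing $\pi(j_1),\pi(j_2),\dots$ in turn. Since $i_l\ge q-l+1$, the interval $[i_l,\nu]$ contains at most $\nu-q+l$ integers, and $l-1$ of them are already taken. This leaves at most $\nu-q+1$ choices for $\pi(j_l)$. The same bound holds for each unpaired short item. So the solution is feasible with probability at most $(3\epsilon\nu)^\nu/\nu!\le(3e\epsilon)^\nu$.

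Put $T=\lfloor\nu\log_2(1/(3e\epsilon))\rfloor-2$, which is $\Omega(n\log(1/\epsilon))$. For fixed random bits, the runs with at most $T$ questions produce at most $2^T$ different outputs. The probability of succeeding within $T$ questions is thus at most $2^T(3e\epsilon)^\nu\le1/4$. Hence more than $T$ questions are asked with probability at least $1/4$, and for some $\pi$ the expected number is at least $T/4$. $\square$

## 3 A fast scheme for variable-sized bin packing with rejection

Now there are $m$ bin types, each in unlimited supply. Type $j$ has capacity $b_j\in(0,1]$ and cost $c_j\in[0,1]$, and the largest capacity is one. We minimize the cost of the bins plus the rejection costs. The model of [1] is the case $c_j=b_j$.

In a fractional packing $x$, each pattern now comes with a bin type that can hold it, and $c(x)$ denotes the weighted cost of these bins. A bin type can be deleted if another is at least as large and no more expensive. After all such deletions, larger bins cost strictly more, and we call the types *ordered*.

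We first reduce to identical bins by the familiar device of blocking part of each bin with a dummy item.

**Lemma 8.** *Let $x$ cover $A$ using ordered bin types with $b_1>\dots>b_q$. Then $A$ can be packed at cost $c(x)+c_1\cdot O(\log|x|)$. The expected time is $O(|A|)$ plus a polynomial in $|x|$ and the length of the description of $x$.*

*Proof.* Let $X_j$ be the weight of $x$ on types $1,\dots,j$, with $X_0=0$. Open $\lceil X_j\rceil-\lceil X_{j-1}\rceil$ bins of type $j$, which makes $M=\lceil|x|\rceil$ bins in all. With $c_{q+1}=0$, their cost is
$$\sum_j(c_j-c_{j+1})\lceil X_j\rceil\le c(x)+c_1 .$$

Put $\beta=b_1$. No item of $A$ is larger than $\beta$. Form a classical instance with bin capacity $3\beta$. It consists of $A$ and, for each opened bin of capacity $b$, a *blocker* of size $3\beta-b$.

Add a slot of size $3\beta-b_j$ to every pattern of type $j$ in $x$, and give weight $M-|x|$ to the pattern $\{3\beta\}$. For each $j$, there are $M-\lceil X_{j-1}\rceil$ blockers of size at least $3\beta-b_j$, while the new slots of at least that size have weight $M-X_{j-1}$. So the new slots cover the blockers, and the old slots cover $A$. The total weight is $M$.

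By Lemmas 1 and 4, after scaling, we can pack the classical instance into $M+h$ bins with $h=O(\log M)$. Blockers have size at least $2\beta$, so they lie in $M$ different bins. The items that share a bin with a blocker fit into the corresponding opened bin. The other items have total size at most $3\beta h$, and Next Fit puts them into at most $6h+1$ bins of type 1. $\square$

When some bins are very cheap, $|x|$ can be much larger than $c(x)$. We deal with this by separating the scales of cost.

**Lemma 9.** *Let $x$ cover $A$ using ordered bin types with costs in $(0,2]$, and let $A$ be given divided into $d$ types. Then $A$ can be packed at cost $c(x)+O(\log c(x))$. The expected time is $O(|A|)$ plus a polynomial in $d$, $|x|$ and the length of the description of $x$.*

*Proof.* For $k\ge0$, let $x^k$ be the part of $x$ on bins with cost in $(2^{-k},2^{1-k}]$. For each nonzero $x^k$, create a multiset of sizes, called *places*, with exactly $\lceil N_{x^k}(u)\rceil$ members of size at least $u$, for every $u>0$.

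Altogether at least $N_A(u)$ places have size at least $u$. So the $i$-th largest item fits in the $i$-th largest place. This assignment can be computed by merging two sorted lists of sizes with multiplicities. Let $A_k$ consist of the items assigned to the places of $x^k$. Then $N_{A_k}(u)\le\lceil N_{x^k}(u)\rceil$ for all $u>0$.

Add to $x^k$ one bin of the largest type it uses, with a single slot of full capacity. The result covers $A_k$. Its cost is at most $c(x^k)+2^{1-k}$, and its weight is at most $2^kc(x)+1$. By Lemma 8, the list $A_k$ can be packed at cost
$$c(x^k)+2^{-k}\,O(k+\log c(x)).$$
Summing over $k$ proves the lemma. $\square$

**Theorem 2.** *For variable-sized bin packing with rejection and bin costs in $[0,1]$, and for $\epsilon\in(0,1/2]$, a solution of cost $(1+\epsilon)OPT+O(\log(1/\epsilon))$ can be computed in expected time*
$$O\big((n+m)\log(\epsilon^{-1}\log n)\big)+\epsilon^{-O(1)}.$$
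*A solution of cost $OPT+O(\log OPT)$ can be computed in expected polynomial time.*

*Proof.* Cap the rejection costs at one. This loses nothing, since any item can be packed alone at cost at most one. For the same reason, $OPT\le n$.

Raise each bin cost to the least number of the form $(1+\epsilon)^j/n$, $j\ge0$, that is not below it. Keep the largest bin for each value, and make the types ordered. There remain $O(\epsilon^{-1}\log n)$ types, with costs in $(0,2]$, and one of them has capacity one. An optimal solution needs at most $n$ bins, so the optimum is now at most $(1+\epsilon)OPT+1$.

Remove negligible items and round the others as in Section 2.1, with $\tau=1/n$. The removed items cost at most two. For both items and bins, find the rounded costs by ordinary binary search, in $O(\log(\epsilon^{-1}\log n))$ steps each.

In (1), use one variable for each pair of a bin type and a pattern that fits it, with the cost of that bin. The replacement argument of Lemma 6 keeps the type of every bin, so it again bounds the value of the program by $(1+\epsilon)^2$ times the optimum. Lemma 7 applies with one knapsack computation per bin type in each iteration.

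Fill the integral part and apply Lemma 2 as before. Its extra pattern is placed in a bin of capacity one, at cost at most two. Pack the accepted list by Lemma 9. The fractional packing passed to that lemma has small weight and a small description, so the time bound follows.

The total cost is $(1+O(\epsilon))OPT+O(\log OPT)$. The first claim follows as in Theorem 1, and the second by taking $\epsilon=\Theta(1/n)$. $\square$

With *controllable item sizes* [3], each item has a nonempty list of *options* $o$, each with a size $s_o\in[0,1]$ and a penalty $r_o\ge0$. One option per item must be chosen, and its penalty is added to the cost of the bins. We let an option of size zero need no bin, so that it represents rejection.

**Theorem 3.** *For controllable item sizes with explicitly listed options, and variable-sized bins with costs in $[0,1]$, a solution of cost $OPT+O(\log OPT)$ can be computed in expected polynomial time.*

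*Proof.* Subtract from the penalties of each item their minimum. This lowers the cost of all solutions equally, so it suffices to treat the new instance, which has $OPT\le n$. Remove the items that have an option of size zero and penalty zero. Raise all bin costs below $1/n$ to $1/n$, which adds at most one to the optimum, and make the bin types ordered. Let $Q$ be the total number of options.

Consider the covering program with demand one for each item and two kinds of columns. A column of the first kind is a single option of size zero, and costs its penalty. A column of the second kind is a bin type with a set of options of positive size that fit in it together. It costs the bin plus the penalties, and it covers each item once for each of that item's options in the set. This program is a relaxation of the problem.

To run the method of Lemma 7, we must approximate the best ratio $\rho^*$ among the columns of a given bin type, of cost $c$. Treat $y_i$ as zero for inactive items. We may assume $\rho^*>0$. If $\rho_0$ is the best ratio among these columns with a single option, then $\rho_0\le\rho^*\le Q\rho_0$. Put $\eta=\epsilon/2$. For every $\rho=\rho_0(1+\eta)^j$ in this range, give option $o$ of item $i$ the profit $y_i-\rho r_o$. Discard the options of nonpositive profit, and solve the knapsack problem within a factor $1-\eta$.

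When $\rho\le\rho^*<(1+\eta)\rho$, the best profit is at least $\rho c$. The set found then has profit at least $(1-\eta)\rho c$, so its ratio is at least $(1-\eta)\rho\ge(1-\epsilon)\rho^*$. Thus, with $\epsilon=\Theta(1/n)$, we obtain in polynomial time a fractional solution of cost $OPT+O(1)$.

Let $x$ be its fractional packing. Choose numbers $a_o\ge0$ that sum to one for each item, with $a_o$ at most the weight of the columns containing $o$. Then
$$c(x)+\sum_oa_or_o\le OPT+O(1),\qquad\sum_{o:\,s_o\ge u}a_o\le N_x(u)\quad(u>0).$$

We round these numbers as Shmoys and Tardos [22] do. Lay out the options of positive size on $[0,\infty)$ as consecutive intervals of lengths $a_o$, in order of nonincreasing size. Cut the line into unit intervals, again called places. Whenever an option overlaps a place in positive length, join its item to that place by an edge of cost $r_o$. Give each option of size zero a private place, joined to its item with cost $r_o$ and overlap $a_o$.

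The overlaps form a fractional matching of cost $\sum_oa_or_o$ that saturates all items. By integrality of the bipartite matching polytope, we can find an integral matching of no greater cost that saturates all items. It selects one option per item.

Options of size at least $u>0$ overlap at most $\lceil N_x(u)\rceil$ places. So $x$, together with one bin of capacity one holding the slot $1$, covers the selected options of positive size. Since $|x|\le n\,c(x)$, Lemma 9 packs them in expected polynomial time, at cost $c(x)+O(\log OPT)$. Adding the penalties proves the theorem. $\square$

## 4 Concluding remarks

We have brought the additive error for bin packing with rejection down to the $O(\log OPT)$ known for classical bin packing, with a scheme that runs in expected linear time for fixed $\epsilon$. A smaller order of error would also improve classical bin packing. Conversely, by Lemma 2, any better bound relative to the Gilmore–Gomory relaxation carries over to rejection. We do not know whether a guarantee stated only relative to the integral optimum transfers in the same way. We have also made no attempt to optimize the exponent of $1/\epsilon$ in the running time.
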